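\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{A Two-State Proof of Information Loss under Horizon Reduction
in Offline Reinforcement Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many offline reinforcement learning (RL) methods train on short windows cut from logged
episodes. \citet{nidadala2026} showed that such windows can leave an optimal policy
indistinguishable from a suboptimal one, however much data is available. Their
counterexamples carry one bit along a chain longer than the window and conceal that bit
from the learner.

We prove the same theorem with two states and three transitions. The example is
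deterministic and fully observed, it is the same for every window length, and it replaces
both of their indistinguishability constructions. Subdividing one of its edges gives their
result on truncated returns. It also gives a delayed-reward version in which the learner
fails even when it receives windows from every position in the episode.
\end{abstract}

\section{Introduction}

An offline RL method must choose a policy using only experience that has already been
logged \citep{levine2020}. When episodes are long, it is common to train on short pieces
of them or to shorten the horizon of the learning target \citep{chen2021,park2025}. These
devices are known as \emph{horizon reduction}.

\citet{nidadala2026} showed that horizon reduction can erase the information needed to
find an optimal policy. They give two Markov decision processes (MDPs) for this purpose.
In each, the first action determines a reward paid $H+1$ steps later, where $H$ is the
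window length. The action is remembered in between, by an unobserved variable in one
example and by two chains with identical features in the other. Written as Markov
processes, both have $2H+5$ states. A further example shows that maximizing a truncated
return can be arbitrarily costly.

Our starting point is that their windows begin after the decision and end before the
payment. Two steps are therefore out of view, and the rest of the construction only moves
a bit secretly from one of them to the other. We make the decision and the payment the
\emph{same step}. Nothing then has to be remembered, so nothing has to be concealed.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the indistinguishability theorem with no chain, no hidden variable and no
assumption on the representation. Section~\ref{sec:two} contains the whole proof.
\item We obtain the failures due to truncated returns and to delayed rewards by
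subdividing one edge of the same example. The second extends to all window positions.
\item We determine which window positions permit a failure of $H$-sufficiency. This
explains why the delay can be removed.
\end{enumerate}

\section{Preliminaries}

\subsection{Markov Decision Processes}

An MDP has finitely many states and actions, an initial state $s_0$, a transition kernel,
a reward function $r(s,a,s')$ and an episode length $T$. For $0\le t<T$, \emph{step $t$}
is the transition $(s_t,a_t,r_t,s_{t+1})$. As in \citet{nidadala2026}, the full and
truncated objectives of a policy $\pi(a\mid s)$ are
\[
J(\pi)=\mathbb{E}_\pi\sum_{t=0}^{T-1}r_t,
\qquad
J_H(\pi)=\mathbb{E}_\pi\sum_{t=0}^{H}r_t .
\]
Throughout, $1\le H<T$. In Section~\ref{sec:examples}, the state $s_0$ offers two actions,
$L$ and $R$, and every other state offers the single action $*$.

\subsection{Horizon Reduction}

Given a state representation $\phi$, the length-$H$ \emph{window} at time
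$t\in\{0,\dots,T-H\}$ is
\[
w_t=\bigl(\phi(s_t),a_t,r_t,\ \dots,\ a_{t+H-1},r_{t+H-1},\phi(s_{t+H})\bigr).
\]
It contains steps $t,\dots,t+H-1$. We record rewards in the window, which can only help
the learner. An \emph{interface} consists of $\phi$ and a nonempty set $I$ of start times;
the windows $w_t$ with $t\in I$ are \emph{observable}. The interface is \emph{cropped} if
$0\notin I$. Propositions~1 and~3 of \citet{nidadala2026} both assume a cropped interface.

\subsection{Offline Learners}

The dataset consists of episodes generated by a behavior policy $\mu$. For each $t\in I$,
the learner receives the multiset of windows $w_t$ in the dataset or, with infinite data,
the exact law of $w_t$ under $\mu$. It is not told which windows come from the same
episode. A \emph{learner} is any map, possibly randomized, from this input to a policy.
There is no restriction on computation or function approximation.

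\section{The Information Loss Theorem}

On a single MDP in which $L$ is optimal, the learner that always answers $L$ succeeds. To
say that no learner can be guaranteed to succeed, one must also allow the MDP in which the
names $L$ and $R$ are exchanged. With this made explicit, the main result of
\citet{nidadala2026}, the common conclusion of their Propositions~1 and~3, is contained in
the following statement.

\begin{theorem}[Information loss]\label{thm:main}
For all $1\le H<T$ there are finite deterministic MDPs $M_L$ and $M_R$, differing only by
an exchange of the two actions at $s_0$, such that in $M_\theta$ the action $\theta$ has
return $1$ and the other action has return $0$. For every cropped interface:
\begin{enumerate}
\item[(a)] in each MDP, the optimal and the suboptimal action produce identical observable
windows;
\item[(b)] for every behavior policy and every amount of data, finite or infinite, every
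learner selects the suboptimal action with probability at least $1/2$ in one of the two
MDPs.
\end{enumerate}
\end{theorem}

The original results have $T=H+2$ and $I=\{1\}$, and each uses a particular way of
observing states. The constant $1/2$ is best possible, since a fair coin attains it.

\section{Counterexamples}\label{sec:examples}

\subsection{Indistinguishability with Two States}\label{sec:two}

\paragraph{MDP construction.}
The states of $M_\theta$ are $s_0$ and $z$. Write $\bar\theta$ for the member of $\{L,R\}$
other than $\theta$. The transitions, labeled by action and reward, are
\[
s_0\xrightarrow{\ \theta,\ 1\ }z,
\qquad
s_0\xrightarrow{\ \bar\theta,\ 0\ }z,
\qquad
z\xrightarrow{\ *,\ 0\ }z .
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two actions have returns $1$ and $0$. Every window that starts after time $0$ equals
$(\phi(z),*,0,\dots,*,0,\phi(z))$, whatever $a_0$ and $\theta$ are. This proves (a). It
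also shows that the learner has the same input in both MDPs, so it selects $L$ with the
same probability $p$ in both. Its error probabilities are $1-p$ in $M_L$ and $p$ in $M_R$,
and one of these is at least $1/2$.
\end{proof}

The representation $\phi$ was arbitrary, so the proof covers fully observed and aliased
states together. The rest of this section treats the accompanying results.

\subsection{Misspecification of the Truncated Objective}

\paragraph{MDP construction.}
Let $T\ge H+2$ and $C>H+1$. In $M_L$, subdivide the edge labeled $L$ into a path of $H+2$
edges, with rewards
\[
s_0\xrightarrow{\ L,\ 1\ }x_1\xrightarrow{\ *,\ 1\ }\cdots
\xrightarrow{\ *,\ 1\ }x_{H+1}\xrightarrow{\ *,\ -C\ }z .
\]

\begin{proposition}[Truncated returns]\label{prop:trunc}
The unique maximizer of $J_H$ falls short of the optimum of $J$ by $C-H-1$, which is
unbounded as $C$ grows.
\end{proposition}

\begin{proof}
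A policy is specified by its probability $p$ of choosing $L$. We have $J_H=p(H+1)$, which
is largest only at $p=1$, and $J=-p(C-H-1)$, which is largest at $p=0$.
\end{proof}

For $T=H+3$ this is Proposition~2 of \citet{nidadala2026}, with the same returns. The
delayed penalty is their idea. Their flag variable and all but the first of their $H+1$
decisions are not needed.

\subsection{Delayed Rewards and Aliased States}

The original indistinguishability examples pay their reward on the last step. That feature
can be restored, and doing so lets us drop the assumption of cropping.

\paragraph{MDP construction.}
In $M_\theta$, subdivide the edge labeled $\theta$ into a path of $T$ edges, of which only
the last pays:
\[
s_0\xrightarrow{\ \theta,\ 0\ }x_1\xrightarrow{\ *,\ 0\ }\cdots
\xrightarrow{\ *,\ 0\ }x_{T-1}\xrightarrow{\ *,\ 1\ }z .
\]

\paragraph{Offline dataset and representation.}
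Let $\phi$ send all states other than $s_0$ to one symbol. Call the data \emph{balanced}
if exactly half of the episodes begin with $L$. With infinite data, this means
$\mu(L\mid s_0)=1/2$.

\begin{proposition}[Delayed payment]\label{prop:delay}
For these two MDPs and this representation:
\begin{enumerate}
\item[(i)] if $I\subseteq\{1,\dots,T-H-1\}$, conclusions (a) and (b) of
Theorem~\ref{thm:main} hold;
\item[(ii)] for every $I$ and balanced data of any size, every learner selects the
suboptimal action with probability at least $1/2$ in one of the two MDPs.
\end{enumerate}
\end{proposition}

\begin{proof}
Seen through $\phi$, an episode has only two entries that depend on $a_0$ or $\theta$: the
first action $a_0$ and the last reward $r_{T-1}=\mathbf{1}\{a_0=\theta\}$. The former
appears only in $w_0$ and the latter only in $w_{T-H}$. These are different windows,
because $H<T$.

In case (i) neither window is observable, so all observable windows are constant. In case
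(ii), half of the windows $w_0$ show $L$ and half of the windows $w_{T-H}$ show the reward
$1$, whichever $\theta$ is. In both cases the learner has the same input in the two MDPs,
so its two error probabilities again sum to $1$.
\end{proof}

Case (i) with $T=H+2$ is the setting of the original Propositions~1 and~3, now with one
chain and $H+3$ states. Its proof uses only that the observable window is constant, so it
also applies to the two original MDPs with their stated observations. Case (ii) allows
every choice of window positions, which the original arguments do not. Balance is needed
there: if a fraction $q\ne1/2$ of the episodes begin with $L$, then the rewarded fraction,
$q$ or $1-q$, reveals $\theta$.

\section{H-Sufficiency and What a Counterexample Needs}

\subsection{H-Sufficiency}

We recall the notion introduced by \citet{nidadala2026}.

\begin{definition}[$H$-sufficiency]
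An MDP with an interface is \emph{$H$-sufficient} if every policy whose observable windows
have the same laws as those of an optimal policy is itself optimal.
\end{definition}

Theorem~\ref{thm:main}(a) gives a violation by placing a reward on a step that no
observable window contains. The original indistinguishability examples do this too, and
when windows record rewards there is no other way.

\subsection{A Necessary and Sufficient Condition}

\begin{proposition}[Covering criterion]\label{prop:cover}
Fix $H$, $T$ and $I$, and let $U$ be the set of steps contained in no observable window.
If the observable windows have the same laws under $\pi$ and $\pi'$, then
\begin{equation}\label{eq:gap}
J(\pi)-J(\pi')=\sum_{t\in U}\bigl(\mathbb{E}_\pi r_t-\mathbb{E}_{\pi'}r_t\bigr).
\end{equation}
Moreover, $H$-sufficiency holds for all MDPs and representations if and only if $U$ is
empty.
\end{proposition}

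\begin{proof}
If $t\notin U$, then $r_t$ is an entry of an observable window and has the same mean under
both policies. Summing over $t$ gives \eqref{eq:gap}, and hence $H$-sufficiency when $U$
is empty. If $j\in U$, precede the two-state example by $j$ forced steps with reward $0$.
Its two episodes have returns $1$ and $0$. They differ only in $a_j$ and $r_j$, which no
observable window contains.
\end{proof}

Thus a violation needs an unseen step, but it does not need a delay. It does need two
states: with only one, the law of any window gives the action probabilities and so
determines the policy $\pi(a\mid s)$.

\section{Implications for Windowed Training}

The examples separate two sources of information loss.
\begin{itemize}
\item \textbf{A missing step.} If some step is cut from every window, two policies can
look alike and differ in value. Longer windows do not help while that step stays excluded.
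\item \textbf{A missing link.} If every step is covered, a policy's own window laws
determine its value. Windows logged under a different policy can still fail to connect an
action with its reward when the states in between are aliased, as in
Proposition~\ref{prop:delay}(ii).
\end{itemize}
In particular, $H$-sufficiency alone does not guarantee that a learner can succeed.

\section{Related Work}

\paragraph{Horizon Reduction.}
The closest work is \citet{nidadala2026}, to whom the information loss theorem, the three
failure modes and $H$-sufficiency are due. Theirs is the only earlier proof we know.
\citet{park2025} give evidence that horizon reduction improves scaling.
\citet{zhou2026} study a different informational effect of the horizon, the weakening
dependence between actions and distant relabeled goals.

\paragraph{Two-Point Lower Bounds.}
Comparing two instances with the same data and opposite answers is the simplest case of
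Le~Cam's method \citep{yu1997}. It is standard in offline RL; see \citet{ren2026} for a
recent use. \citet{liu2026} discuss lower-bound constructions that work for isolated
transitions but fail when whole trajectories are given. A similar contrast underlies
Proposition~\ref{prop:delay}(ii).

\paragraph{Delayed Rewards and Substrings.}
Tasks in which the first action fixes a final reward are familiar tests of credit
assignment. An example is the umbrella problem of \citet{osband2020}; see also
\citet{ni2023}. Proposition~\ref{prop:delay}(ii) adapts a known fact about strings:
exchanging pieces around long repeats preserves the multiset of short substrings
\citep{ukkonen1992}.

\paragraph{Positioning of This Work.}
The original proof sketches are already short, and the two-point argument is classical.
The simplification lies in what must be constructed and assumed. Two families of MDPs that
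grow with $H$, each with its own device for hiding the state, are replaced by one fully
observed example of the smallest possible size.

\section{Conclusion}

Information loss under horizon reduction follows from one decision whose reward is paid
outside every window, and two states are enough to realize it. Chains enter only when a
delay is wanted. With a delay and aliased states, the loss can persist even when no window
is withheld.

\end{document}
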